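# Confidence intervals identify exactly five moments of the effect distribution in non-parametric meta-analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that estimate the distribution of true effects in a meta-analysis usually take the within-study errors to be Gaussian, or let the study size $n$ grow with the number of studies $K$. We determine what can be learned from reported Student intervals when $n$ is fixed and the error laws are unknown and may differ between studies. For every $n\ge4$, the intervals identify the first five moments of the effect distribution and nothing else: any effect distributions that share these moments can generate exactly the same law of intervals. The number of identified moments is four when $n=3$, whereas all moments are identified when $n=2$. The loss of identification occurs arbitrarily close to the Gaussian model. Behind this result is a classification of the unbiased estimating functions of an interval, which form a space of dimension five. Empirical likelihood based on this space needs no condition linking $K$ and $n$, and attains the semiparametric efficiency bound for a common effect.

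**Keywords:** Confidence interval; Empirical likelihood; Identifiability; Meta-analysis; Random-effects model.

## 1. Introduction

A random-effects meta-analysis regards the true effects of $K$ studies as a sample from a distribution $G$. The mean of $G$ is the overall effect. Other features, such as its quantiles and the proportion of harmful effects, describe what to expect in a new study (Higgins and others, 2009). These quantities must usually be inferred from published summaries.

Suppose that study $i$ collects the observations
$$y_{ij}=\theta_i+x_{ij},\qquad \theta_i\sim G,\qquad x_{ij}\sim F_i,\qquad j=1,\dots,n,\tag{1}$$
where $F_i$ has mean zero. With a known critical value $t_*$, it publishes the interval
$$[L_i,U_i]=\big[Y_i-t_*V_i^{1/2},\;Y_i+t_*V_i^{1/2}\big],\qquad Y_i=\frac1n\sum_j y_{ij},\qquad V_i=\frac{\sum_j(y_{ij}-Y_i)^2}{n(n-1)}.\tag{2}$$
Observing the interval is the same as observing $(Y_i,V_i)$. The fixed-effect model is the case where $G$ is a point mass.

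The conventional analysis takes both $G$ and $F_i$ to be Gaussian. The assumption on $G$ has been relaxed through flexible parametric families (Lee and Thompson, 2008), non-parametric maximum likelihood (Laird, 1978) and penalised deconvolution (Efron, 2016; Sui and Tipton, 2026). These methods retain a known form for the sampling error. Jochmans and Weidner (2019) allow unknown error distributions and correct the empirical distribution of the estimates, with noise that vanishes as $K$ grows. Bonhomme and others (2024) obtain bias corrections of any order in likelihood models, using the individual observations.

Liang and others (2024) proposed to work from the intervals alone, with both $G$ and the $F_i$ unspecified. They apply empirical likelihood (EL) to two estimating functions: the standardised midpoint $(U_i+L_i-2\theta)/(U_i-L_i)$, and the centred indicator that the interval covers $\theta$. Both are only approximately unbiased, so their theory assumes $K/n\to0$. Their formulation raises two questions. Which estimating functions of an interval are exactly unbiased? And what would an unlimited number of intervals reveal about $G$?

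We answer both questions for every $n\ge3$. The unbiased estimating functions are the linear combinations of five explicit polynomials. A functional of $G$ is identified if and only if it is a function of the first
$$m=\min(n+1,\,5)$$
moments. In particular, the median, tail probabilities and normality of $G$ are not identified. This is a stronger obstruction than a slow deconvolution rate, since the competing models give the same distribution of the data for every $K$.

The closest earlier work concerns raw data. Hoeffding (1977) described the symmetric statistics with expectation zero under all laws that satisfy given moment restrictions; see also Fisher (1982). For mean-zero laws they have the form $\sum_jx_jh(x_{-j})$, an infinite-dimensional class. We find the members of this class that depend only on the sample mean and variance. Kotlarski (1967) and Schennach (2004) showed that repeated measurements identify a latent distribution, and our result shows how much of that conclusion survives the reduction to an interval. The use of unbiased estimating functions to eliminate incidental parameters is well established (Neyman and Scott, 1948; Bickel and others, 1993; Bonhomme, 2012). To our knowledge, the classification and the identification theorems below are new.

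Section 2 recalls two settings in which $G$ can be recovered. Section 3 states the results for the random-effects and fixed-effect models. Section 4 gives two examples and Section 5 a discussion. All proofs are in the Appendix.

## 2. Model-based and raw-data approaches

Suppose first that $F_i=\mathcal N(0,\sigma_i^2)$, with $\sigma_i$ independent of $\theta_i$. The law of $V_i$ is a scale mixture of a known gamma law and determines the law of $\sigma_i$. The identity
$$\mathbb E\,e^{\mathrm iuY_i}=\mathbb E\,e^{\mathrm iu\theta_i}\;\mathbb E\,e^{-u^2\sigma_i^2/(2n)}$$
then determines $G$.

Suppose instead that $F_i$ is an arbitrary random mean-zero law, independent of $\theta_i$, and that two raw observations are available. Since $\mathbb E(x_{i1}\mid\theta_i,x_{i2})=0$, the Kotlarski–Schennach identity
$$\frac{\mathbb E\,(y_{i1}e^{\mathrm iuy_{i2}})}{\mathbb E\,e^{\mathrm iuy_{i2}}}=\frac{\mathbb E\,(\theta_ie^{\mathrm iu\theta_i})}{\mathbb E\,e^{\mathrm iu\theta_i}}\tag{3}$$
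holds near $u=0$. It determines every finite moment of $G$, and hence $G$ itself when $G$ is determined by its moments. If $n=2$, the interval (2) reveals the unordered pair of observations, so (3) can be computed from the law of the intervals.

The first argument needs Gaussian errors and the second needs raw observations. One might expect an interval based on more than two observations to support an analogue of (3). The next section shows that it does not.

## 3. Non-parametric meta-analysis with studies of fixed size

From now on $n\ge3$ is fixed. We make two assumptions throughout.

**Assumption 1 (Independence).** The studies are independent. The error law $F_i$ is drawn from a distribution $\Pi$ on the mean-zero laws, independently of $\theta_i\sim G$. Given $(\theta_i,F_i)$, the errors $x_{i1},\dots,x_{in}$ are independent with law $F_i$.

**Assumption 2 (Finite moments).** The distribution $G$ and the marginal error law $\int F\,\Pi(dF)$ have finite moments of all orders.

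We call such a $\Pi$ a *mixing law*. Taking the $F_i$ to be random does not weaken the negative results, because a procedure that is valid for every sequence of error laws remains valid after averaging over $\Pi$.

The third assumption is used only for statements about efficiency.

**Assumption 3 (Full support).** $\Pi$ is carried by laws with densities. For every mean-zero density $f\in C_c^\infty(\mathbb R)$ there is a compact set $B$ such that, for every $\delta>0$, $\Pi$ gives positive mass to the densities $g$ that vanish outside $B$ and satisfy $\|g-f\|_\infty<\delta$.

Any mixing law on densities satisfies Assumption 3 after an arbitrarily small contamination by a suitable countable family of smooth densities.

For $x\in\mathbb R^n$ put
$$S(x)=(d,v),\qquad d=\bar x,\qquad v=\frac{\sum_j(x_j-\bar x)^2}{n(n-1)},$$
and let $\Omega=\{(d,v):v>0\}$. Let $P_\Pi$ be the law of $S(x_{i1},\dots,x_{in})$. The law of $(Y_i,V_i)$ is $G*P_\Pi$, with convolution in the first coordinate. Define
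$$\begin{aligned}
&W_1=d,\qquad W_2=d^2-v,\qquad W_3=d(d^2-v),\\
&W_4=(d^2-v)\{d^2+(n-1)v\},\\
&W_5=d(d^2-v)\{(n-3)d^2-3(n-1)v\}.
\end{aligned}\tag{4}$$
Write $\boldsymbol W=(W_1,\dots,W_5)^{\mathrm T}$, and let $\mathcal W$ be the span of these polynomials.

**Theorem 4.** *Every member of $\mathcal W$ has expectation zero under every mean-zero error law with five finite moments. Conversely, let $\psi$ be measurable on $\Omega$, and suppose that $\psi(S)$ is integrable with expectation zero under every mean-zero error law with a density in $C_c^\infty(\mathbb R)$. Then $\psi$ agrees almost everywhere with a member of $\mathcal W$.*

Thus no non-trivial unbiased estimating function is bounded or scale invariant. In particular, for every $n\ge3$, each of the two estimating functions of Liang and others (2024) is biased under some error law.

### 3.1 Random-effects meta-analysis

The largest degree in $d$ among the polynomials (4) is $m$, because the coefficient of $d^5$ vanishes when $n=3$. The following theorem is the main result.

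**Theorem 5.** *Let $G_1,\dots,G_N$ have finite moments of all orders. There exist mixing laws $\Pi_1,\dots,\Pi_N$ such that*
$$G_1*P_{\Pi_1}=\dots=G_N*P_{\Pi_N}$$
*if and only if $G_1,\dots,G_N$ have the same first $m$ moments. All the error laws may be taken to have positive smooth densities. Consequently, a functional of $G$ is identified from the intervals if and only if it is a function of the first $m$ moments.*

Very few non-Gaussian studies are needed to produce this ambiguity. Let $G^\lambda$ denote the image of $G$ under $t\mapsto\lambda t$.

**Theorem 6.** *Let $G_1,\dots,G_N$ have finite moments of all orders and share their first $m$ moments. Let $\Pi_0$ be carried by centred Gaussian laws with variances in a compact subset of $(0,\infty)$. There are a constant $C$ and a mixing law $\Gamma$ with the following property. For every sufficiently small $\lambda>0$ there are mixing laws $\Gamma_k\le2\Gamma$ such that, with*
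$$\Pi_k=(1-\varepsilon)\Pi_0+\varepsilon\Gamma_k,\qquad \varepsilon=C\lambda^{m+1},$$
*the law $G_0*G_k^\lambda*P_{\Pi_k}$ does not depend on $k$, for every distribution $G_0$.*

Since $G_0$ is arbitrary, identification fails at every positive ratio of between-study to within-study variance. The amount of ambiguity does depend on the noise. Let $\Delta(s)$ be the supremum of $|\int f\,d(G_1-G_2)|$ over all $f\in C^{m+1}$ with $|f^{(m+1)}|\le1$, and over all pairs of models that satisfy $G_1*P_{\Pi_1}=G_2*P_{\Pi_2}$ and both have $\mathbb E|Y_i-\theta_i|^{m+1}\le s^{m+1}$.

**Proposition 7.** *We have $\Delta(s)=c_ns^{m+1}$, where $c_n>0$ and $\sup_nc_n<\infty$.*

We turn to inference on the identified moments $\boldsymbol\mu=(\mu_1,\dots,\mu_m)$. Let $\sum_{j\ge0}a_j(\boldsymbol\mu)t^j$ be the reciprocal of $1+\sum_{j=1}^m\mu_jt^j/j!$ as a formal power series, and put
$$\widetilde W_l(y,v;\boldsymbol\mu)=\sum_{j=0}^la_j(\boldsymbol\mu)\,\partial_y^jW_l(y,v),\qquad l=1,\dots,m.\tag{5}$$
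With $\theta=\mu_1$ and $\tau^2=\mu_2-\mu_1^2$, the first two functions are $y-\theta$ and $(y-\theta)^2-v-\tau^2$. These are the familiar unweighted moment equations (Hedges, 1983).

For a vector of estimating functions $\boldsymbol g_i(\vartheta)$, define
$$\mathcal L(\vartheta)=\sup\Big\{\prod_{i=1}^Kw_i:\ w_i\ge0,\ \sum_iw_i=1,\ \sum_iw_i\boldsymbol g_i(\vartheta)=0\Big\},\qquad\mathcal R(\vartheta)=\frac{\mathcal L(\vartheta)}{\sup_{\vartheta'}\mathcal L(\vartheta')}.$$
The parameter ranges over a compact set that has the true value in its interior.

**Theorem 8.** *Take $\boldsymbol g_i(\boldsymbol\mu)=(\widetilde W_l(Y_i,V_i;\boldsymbol\mu))_{l\le m}$. Suppose that $\Pi$ gives positive mass to laws with densities, and let $K\to\infty$.*

*(a) At the true value, $-2\log\mathcal R(\boldsymbol\mu)\to\chi^2(m)$ in distribution. The profile statistic for any one moment converges to $\chi^2(1)$.*

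*(b) Suppose also that $n\ge4$, that Assumption 3 holds, and that the true $G$ is Gaussian with positive variance. Then the unweighted mean of the midpoints $Y_i$ is semiparametrically efficient for $\theta$ in the model with $G$ and $\Pi$ unknown.*

Under the conditions of part (b), no regular estimator of the overall effect gains asymptotically from the widths of the intervals, however much the error variances differ.

### 3.2 Fixed-effect meta-analysis

When $\theta_i=\theta$ for all $i$, all five equations are available for a single parameter. Put
$$D=\int\partial_d\boldsymbol W\,dP_\Pi,\qquad\Sigma=\int\boldsymbol W\boldsymbol W^{\mathrm T}dP_\Pi,\qquad I=D^{\mathrm T}\Sigma^{-1}D.$$

**Theorem 9.** *Take $\boldsymbol g_i(\theta)=\boldsymbol W(Y_i-\theta,V_i)$, and let $\hat\theta$ maximise $\mathcal L$. Suppose that $\Pi$ gives positive mass to laws with densities, and let $K\to\infty$.*

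*(a) At the true value $\theta_0$, we have $-2\log\mathcal R(\theta_0)\to\chi^2(1)$ and $K^{1/2}(\hat\theta-\theta_0)\to\mathcal N(0,I^{-1})$ in distribution.*

*(b) Suppose also that Assumption 3 holds and that the Fisher information of $F$ for location is $\Pi$-integrable. Then $I$ is the semiparametric information for $\theta$ in one interval, so $\hat\theta$ is efficient.*

Hence $\{\theta:-2\log\mathcal R(\theta)\le\chi^2_{1-\beta}(1)\}$ has asymptotic coverage $1-\beta$, with no requirement that the studies be large.

## 4. Examples

### 4.1 Example 1: Prediction and the proportion of positive effects

Let $n\ge4$. The three distributions
$$G_1=\mathcal N(0,1),\qquad G_2=\tfrac23\delta_0+\tfrac16(\delta_{-\sqrt3}+\delta_{\sqrt3}),\qquad G_3=\tfrac9{22}(\delta_{-1/\sqrt3}+\delta_{1/\sqrt3})+\tfrac1{11}(\delta_{-2}+\delta_2)$$
all have moments $0,1,0,3,0$. By Theorem 5, one law of intervals is compatible with all three.

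Under $G_1$, half of the effects are positive. Under $G_2$, one sixth are positive and two thirds are exactly zero. The range $[-1.96,1.96]$ contains 95% of the effects under $G_1$ and about 82% under $G_3$. For every $K$, a test of normality that is valid in the non-parametric model has power at most its level against the models $(G_2,\Pi_2)$ and $(G_3,\Pi_3)$ supplied by the theorem.

Now fix any $\tau^2>0$ and apply Theorem 6 to $G_1,G_2$, with $G_0=\mathcal N(\theta,\tau^2-\lambda^2)$. The distribution $\mathcal N(\theta,\tau^2)$ is then indistinguishable from a three-component Gaussian mixture, although all but a fraction $O(\lambda^6)$ of the studies have Gaussian errors.

### 4.2 Example 2: A common effect with unequal variances

Suppose that the errors happen to be Gaussian, and write $s_k=\mathbb E(\sigma_i^2/n)^k$. For the pair $(W_1,W_3)$, the derivative vector is $(1,2s_1)$. The variances are $s_1$ and $\{10+2/(n-1)\}s_3$, and the covariance is $2s_2$. These two equations alone give
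$$I\ \ge\ \frac1{s_1}+\frac{4(s_2-s_1^2)^2}{s_1\big[\{10+2/(n-1)\}s_1s_3-4s_2^2\big]}.$$
The unweighted mean has asymptotic variance $s_1$. The estimator of Theorem 9 therefore improves on it whenever the variances differ, and it remains consistent if the errors are skewed.

## 5. Discussion

Without a model for the within-study errors, Student intervals from studies of size at least four identify five moments of the effects. A method that recovers more of $G$ must rely on further assumptions. Proposition 7 shows that this reliance is slight for smooth functionals of precisely estimated effects. Theorem 5 shows that it can be decisive when the studies are noisy.

The negative result extends to two common designs. If study sizes take finitely many values and the mixing law may depend on the size, Theorem 5 can be applied to each size. For two-arm trials, adjoin to each study an independent Gaussian control arm with mean zero. The means and standard deviations of both arms then have the same joint law under the competing models. A different report would remove the difficulty, since (3) applies to the means of two halves of a sample.

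The results concern intervals for means, with effects independent of the error laws. We have not described the set of all $G$ compatible with a given law of intervals, nor how the constant $C$ in Theorem 6 depends on $n$. The EL results are asymptotic in $K$, and their finite-sample accuracy has not been studied here.

## Appendix: Proofs

We write $S_\#\omega$ for the image of a signed measure $\omega$ under $S$, and $c$ for constants that may change from line to line. For a finite signed measure $\nu$ on the mean-zero laws, put $Q_\nu=\int F^{\otimes n}\nu(dF)$ and $P_\nu=S_\#Q_\nu$.

Let $p_1=\sum_jx_j$ and $p_2=\sum_jx_j^2$, and let $e_k$ be the elementary symmetric polynomials, with $e_0=1$. Since
$$p_1=nd,\qquad p_2=nd^2+n(n-1)v,$$
we may use $p=(p_1,p_2)$ as coordinates for the values of $S$. This change is polynomial in both directions and has constant Jacobian. It takes $\Omega$ to the convex set $\{np_2>p_1^2\}$. Derivatives in $p$ are denoted by $\partial_1,\partial_2$.

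Three classical devices are used. The argument with principal symbols in Lemma A2 follows the idea of Smith (1970) for constant coefficients. Lemma A3 uses Sobolev's averaged Taylor formula. Lemma A4 uses the representation of symmetric measures as signed mixtures of product laws (see Kerns and Székely, 2006), with the additional requirements that the laws have mean zero and that the mixture be dominated.

### A.1 Unbiased estimating functions

Consider the operator $T=\prod_{j=1}^n(1-x_j\partial_{x_j})$ and its adjoint $T^*=\prod_{j=1}^n(2+x_j\partial_{x_j})$. Integration by parts gives
$$\int x_j\,T^*h(x)\,dx_j=0\qquad\text{for all } j \text{ and all } h\in C_c^\infty(\mathbb R^n).\tag{A1}$$
For smooth $\psi$, the chain rule gives
$$T(\psi\circ S)=\Big\{\prod_{j=1}^n(1-x_j\partial_1-2x_j^2\partial_2)\,\psi\Big\}(p)=\sum_\gamma e^\gamma\,(A_\gamma\psi)(p).\tag{A2}$$
In the middle expression the $x_j$ are treated as constants. Its coefficients are symmetric in $x$, so they are polynomials in the algebraically independent variables $p_1,p_2$ and $e=(e_3,\dots,e_n)$. Collecting the monomials $e^\gamma$ defines finitely many operators $A_\gamma$, of order at most $n$, whose coefficients are polynomials in $p$.

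Give $p_1,p_2,\partial_1,\partial_2$ the weights $1,2,-1,-2$. This grades the algebra of differential operators with polynomial coefficients. Each $A_\gamma$ is homogeneous of weight $-\sum_kk\gamma_k$.

**Lemma A1.** *For a polynomial $\psi$ the following are equivalent: (i) $T(\psi\circ S)=0$; (ii) every monomial of $\psi\circ S$ contains some $x_j$ to exactly the first power; (iii) $\psi\in\mathcal W$.*

*Proof.* The operator $T$ multiplies $\prod_jx_j^{k_j}$ by $\prod_j(1-k_j)$. Hence (i) and (ii) are equivalent.

Up to non-zero constants, $W_1,\dots,W_5$ are
$$e_1,\qquad e_2,\qquad e_1e_2,\qquad e_2p_2,\qquad e_1e_2(e_2-p_2).$$
A monomial of degree at most five with no exponent equal to one involves at most two variables. So it suffices to check (ii) after setting $x_3=\dots=x_n=0$. The five polynomials then become $x_1+x_2$ and multiples of $x_1x_2(x_1^{l-2}+x_2^{l-2})$ for $l=2,\dots,5$. Thus (iii) implies (ii).

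Suppose that (ii) holds. We may assume that $\psi\circ S$ is homogeneous of degree $l$, and for $l=0$ it must vanish. For $l\ge1$, its restriction to two variables is symmetric and contains only $x_1x_2^{l-1}$ and $x_1^{l-1}x_2$. This restriction determines $\psi$ as a polynomial in $p$. The solutions of degree $l$ therefore form a space of dimension at most one, which settles $l\le5$.

Let $l\ge6$. The restriction is $b\,x_1x_2(x_1^{l-2}+x_2^{l-2})$ for some constant $b$. By Waring's formula, $x_1^k+x_2^k$ has degree exactly $\lfloor k/2\rfloor$ in $e_2$ when written in terms of $e_1,e_2$. If $b\neq0$, then $\psi$ has degree $\lfloor l/2\rfloor\ge3$ in $p_2$.

The restriction to three variables also satisfies (ii), so the expression (A2) with $n=3$ vanishes. In that expression the coefficient of $e_3^2$ is $-8\partial_2^3\psi$. Hence $\psi$ has degree at most two in $p_2$, and $b=0$. ∎

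**Lemma A2.** *Let $M=2(n^2+n)$. Every derivative $\partial^\alpha$ of order $M$ can be written as $\sum_\gamma B_\gamma A_\gamma$, where the $B_\gamma$ are differential operators with polynomial coefficients.*

*Proof.* Let $\mathcal I$ be the left ideal generated by the $A_\gamma$. It is graded, because its generators are homogeneous. The part of order $n$ in (A2) is
$$(-1)^ne_n\sum_{k=0}^ne_k\,\partial_1^{n-k}(2\partial_2)^k.$$
Since $n\ge3$, the variable $e_n$ is a component of $e$. Taking the coefficients of the monomials $e_n^2$ and $e_n$ shows that $\mathcal I$ contains operators with principal symbols
$$\partial_2^n\qquad\text{and}\qquad\partial_1^n+2e_1\partial_1^{n-1}\partial_2+4e_2\partial_1^{n-2}\partial_2^2.$$

In the commutative ring of symbols, the ideal generated by these two contains $\partial_2^n$ and $\partial_1^{n^2}$. It therefore contains every monomial in $\partial_1,\partial_2$ of degree at least $M/2$. The two symbols are homogeneous in $(\partial_1,\partial_2)$, so the multipliers may be taken homogeneous too. It follows that every derivative of order at least $M/2$ is congruent modulo $\mathcal I$ to an operator of lower order.

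By induction, if $|\alpha|=M$ there is an operator $R$ of order less than $M/2$ with $\partial^\alpha-R\in\mathcal I$. Every homogeneous component of $R$ has weight greater than $-M$, whereas $\partial^\alpha$ has weight at most $-M$. Since $\mathcal I$ is graded, $\partial^\alpha\in\mathcal I$. ∎

Say that $r\in C_c^\infty(\Omega)$ is *attained* by $h\in C_c^\infty(\mathbb R^n)$ if $S_\#(T^*h\,dx)=r\,dp$.

**Lemma A3.** *For every compact $E\subset\Omega$ there are constants $R,c$ and an integer $\kappa$ with the following property. Every smooth $r$ supported in $E$ and satisfying $\int r\boldsymbol W\,dp=0$ is attained by some $h$ supported in $[-R,R]^n$, with $\|T^*h\|_\infty\le c\|r\|_{C^\kappa}$.*

*Proof.* On the chamber $x_1<\dots<x_n$, the map $x\mapsto(p,e)$ is a diffeomorphism onto an open set. Every point of $\Omega$ has a preimage in the chamber. It therefore has a neighbourhood $U$ such that the image contains $U\times U'$ for some open box $U'$.

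Choose $\chi_\gamma\in C_c^\infty(U')$ with $\int e^{\gamma'}\chi_\gamma\,de=1\{\gamma=\gamma'\}$ for the indices in (A2). Given $u\in C_c^\infty(U)$, define $h$ on the chamber by $h\,dx=u(p)\chi_\gamma(e)\,dp\,de$, and set $h=0$ elsewhere. By (A2),
$$\int(\psi\circ S)\,T^*h\,dx=\int u\,A_\gamma\psi\,dp$$
for every smooth $\psi$. Thus $A_\gamma^*u$ is attained. A partition of unity extends this to all $u\in C_c^\infty(\Omega)$.

Taking adjoints in Lemma A2 shows that $\partial^\alpha u$ is attained whenever $|\alpha|=M$. If $u$ is supported in a fixed compact set, the construction gives $h$ with support in a fixed compact set and $\|T^*h\|_\infty\le c\|u\|_{C^\kappa}$, for a fixed $\kappa$.

A polynomial $\psi$ is orthogonal to all attained functions if and only if every $A_\gamma\psi$ vanishes. By Lemma A1, this means $\psi\in\mathcal W$. On the finite-dimensional space of polynomials of degree less than $M$, the attained functions therefore induce every linear functional that vanishes on $\mathcal W$. Hence there are finitely many fixed attained functions $r_j$ such that
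$$r^\circ=r-\sum_jb_jr_j$$
is orthogonal to all polynomials of degree less than $M$, for some coefficients with $|b_j|\le c\|r\|_\infty$.

Fix $\varphi\in C_c^\infty(\Omega)$ with integral one. Expand a smooth $\psi$ about $q$ and average against $\varphi(q)$. This gives
$$\int r^\circ\psi\,dp=\sum_{|\alpha|=M}\frac M{\alpha!}\int_0^1(1-t)^{M-1}\iint(p-q)^\alpha\,\partial^\alpha\psi\{tp+(1-t)q\}\,r^\circ(p)\varphi(q)\,dp\,dq\,dt.$$
Use $tp+(1-t)q$ as a new variable, in place of $p$ when $t\ge1/2$ and in place of $q$ when $t<1/2$. The right side becomes $\sum_\alpha\int u_\alpha\,\partial^\alpha\psi$, where the $u_\alpha$ are smooth and $\|u_\alpha\|_{C^\kappa}\le c\|r\|_{C^\kappa}$. By convexity, they are supported in a fixed compact subset of $\Omega$. Since $M$ is even, $r^\circ=\sum_\alpha\partial^\alpha u_\alpha$, which is attained with the required bounds. ∎

*Proof of Theorem 4.* The first assertion follows from Lemma A1(ii).

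For the converse, note that $\psi\circ S$ is locally integrable on $\mathbb R^n$, because a smooth mean-zero density can be chosen positive on any bounded interval. The coordinates on the chamber then show that $\psi$ is locally integrable on $\Omega$. Consider the symmetric multilinear form
$$\Psi(g_1,\dots,g_n)=\int(\psi\circ S)\prod_jg_j(x_j)\,dx$$
on the space of $g\in C_c^\infty(\mathbb R)$ with $\int xg\,dx=0$.

Given such a $g$, choose a mean-zero density $f\in C_c^\infty$ that is positive on its support. For small $t$, the function $f+tg$ is a positive multiple of a mean-zero density. So the polynomial $t\mapsto\Psi(f+tg,\dots,f+tg)$ vanishes identically. Hence $\Psi(g,\dots,g)=0$, and $\Psi=0$ by polarisation.

By (A1), it follows that $\int(\psi\circ S)T^*h\,dx=0$ for product functions $h$. By density, this holds for all $h\in C_c^\infty(\mathbb R^n)$. Lemma A3 now gives $\int\psi r\,dp=0$ for every $r\in C_c^\infty(\Omega)$ orthogonal to $\mathcal W$. A linear functional that vanishes on the common kernel of five others is a linear combination of them. Thus $\psi\in\mathcal W$ almost everywhere. ∎

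### A.2 Representation by mixtures of error laws

Theorem 4 alone does not give Theorem 5, which requires exact equality of laws and non-negative mixing measures. We obtain exact equality in this section and non-negativity in the next.

For a partition $\pi$ of $\{1,\dots,n\}$ into $|\pi|$ blocks, let $\iota_\pi:\mathbb R^{|\pi|}\to\mathbb R^n$ assign the value $u_l$ to every coordinate in block $l$. Call a signed measure *layered* if it has the form
$$\omega=\sum_\pi(\iota_\pi)_\#(\omega_\pi\,du),\qquad\omega_\pi\in C_c^\infty(\mathbb R^{|\pi|}).$$
Put $\|\omega\|_\kappa=\max_\pi\|\omega_\pi\|_{C^\kappa}$. The layers account for ties in samples from discrete laws. Write $\omega^{[s]}$ for the image of $\omega$ under $x\mapsto2^{-s}x$.

We now construct a reference mixing law. Let $z_1,\dots,z_{2n},z_-,z_+$ be independent, with smooth densities. The first $2n$ densities are supported in $[-2,2]$ and positive on $[-1,1]$. The last two are supported in $[-4,-3]$ and $[3,4]$. Independently, let $q$ be uniform on $[0,1/(10n)]^{2n}$. Put
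$$F_{z,q}=\sum_{l=1}^{2n}q_l\delta_{z_l}+q_-\delta_{z_-}+q_+\delta_{z_+},$$
where $q_\pm$ are determined by requiring mass one and mean zero. They are positive, because $\sum_lq_l\le1/5$ and $|\sum_lq_lz_l|\le2/5$. They are also affine in $q$ and smooth in $z$.

Let $\Lambda_s$ be the law of $F_{z,q}$ after all atoms are multiplied by $2^s$. Expanding $F_{z,q}^{\otimes n}$ and integrating out $q$ and the unused atoms shows that $Q_{\Lambda_0}$ is layered and supported in $[-4,4]^n$.

**Lemma A4.** *There are integers $\kappa,s_0\ge1$ and a constant $c$, depending only on $n$, with the following property. Let $\omega$ be layered, supported in $2^s[-8,8]^n$, and satisfy $\int\boldsymbol W(S)\,d\omega=0$. Then $S_\#\omega=P_\nu$ for a signed measure $\nu$ with*
$$|\nu|\le c\,\|\omega^{[s]}\|_\kappa\,\Lambda_{s+s_0}.$$

*Proof.* Each $W_l\circ S$ is homogeneous, so we may rescale and take $s=0$. Let $g(y)$ be a product of smooth probability densities, the $j$th supported in $[8+2j,9+2j]$. Define
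$$\mathcal J\omega=\iint\bigotimes_{j=1}^n\Big(\delta_{x_j}-\frac{x_j}{y_j}\delta_{y_j}\Big)\,\omega(dx)\,g(y)\,dy.\tag{A3}$$
Each factor has first moment zero. By Lemma A1, $\int\boldsymbol W(S)\,d(\mathcal J\omega)=0$.

*Step 1: correcting $\mathcal J\omega$.* Expand the product in (A3). The measure $\omega-\mathcal J\omega$ is a sum of terms in which at least one $x_j$ has been replaced by $y_j$. After the unused variables are integrated out, each term is layered, with norm at most $c\|\omega\|_\kappa$. It is supported in a fixed compact set on which some two coordinates differ by at least one.

On a layer with block sizes $n_l$, the map $u\mapsto p$ has Jacobian minors $2n_ln_{l'}(u_{l'}-u_l)$. It is therefore a submersion on that compact set. Integration along its fibres gives
$$S_\#(\omega-\mathcal J\omega)=r\,dp,$$
where $r$ is smooth, is supported in a fixed compact subset of $\Omega$, and satisfies $\|r\|_{C^\kappa}\le c\|\omega\|_\kappa$. Also $\int r\boldsymbol W\,dp=0$.

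Lemma A3 supplies a measure $\zeta=T^*h\,dx$ with $S_\#\zeta=r\,dp$. By (A1), every term of $\mathcal J\zeta$ with a replaced coordinate vanishes, so $\mathcal J\zeta=\zeta$. Therefore
$$S_\#\omega=S_\#\mathcal J(\omega+\zeta).\tag{A4}$$
The layers of $\omega+\zeta$ have densities bounded by $c\|\omega\|_\kappa$ and supports in a fixed cube.

*Step 2: passing to identically distributed errors.* Choose $s_0$ so that $[-2^{s_0},2^{s_0}]^n$ contains this cube and the support of $g$. Let $z$ be scaled as in $\Lambda_{s_0}$. For a layer $\pi$ of $\omega+\zeta$, identify $u$ with $(z_1,\dots,z_{|\pi|})$ and $y$ with $(z_{n+1},\dots,z_{2n})$. The joint density of these coordinates is bounded below on the region of integration. The contribution of this layer to $\mathcal J(\omega+\zeta)$ is thus
$$\mathbb E\{w(z)\,\xi_1\otimes\dots\otimes\xi_n\},\qquad|w|\le c\|\omega\|_\kappa.$$
Here, wherever $w\ne0$, each $\xi_j=\sum_{l=1}^{2n}b_{jl}\delta_{z_l}$ has bounded coefficients and first moment zero.

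Write $F_{z,q}=E_0+\sum_{l=1}^{2n}q_lE_l$. The measure $E_0$ is the mean-zero law on $\{z_-,z_+\}$. For $l\ge1$, the measure $E_l$ has mass zero and first moment zero, and $E_l-\delta_{z_l}$ is carried by $\{z_-,z_+\}$. It follows that
$$\xi_j=\Big(\sum_lb_{jl}\Big)E_0+\sum_lb_{jl}E_l,$$
since the difference is carried by two points and has mass zero and first moment zero.

The symmetrisation of $\xi_1\otimes\dots\otimes\xi_n$ is therefore a linear combination, with bounded coefficients, of symmetrised products of $E_0,\dots,E_{2n}$. Up to multinomial factors, these products are the coefficients of the polynomial $q\mapsto F_{z,q}^{\otimes n}$. Each coefficient is obtained by integrating $F_{z,q}^{\otimes n}$ against a fixed polynomial in $q$, taken from the basis dual to the monomials of degree at most $n$.

Since $S$ is symmetric, (A4) becomes
$$S_\#\omega=\mathbb E\{w'(z,q)\,S_\#F_{z,q}^{\otimes n}\},\qquad|w'|\le c\|\omega\|_\kappa.$$
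Define $\nu(B)=\mathbb E\{w'(z,q)1(F_{z,q}\in B)\}$. This measure has the required properties. ∎

### A.3 Identification

Lemma A4 represents a perturbation at one scale by error laws at a larger scale. To make the mixing measure non-negative, those laws must be added to it. Their own perturbations must then be represented in turn. The next lemma carries this out over all scales. Call a sequence $(b_s)$ *rapidly decreasing* if $b_s=O(2^{-As})$ for every $A$.

**Lemma A5.** *Let $H_1,\dots,H_N$ be finite signed measures on $\mathbb R$, with all absolute moments finite, such that $\int t^jdH_k=0$ for $j=0,\dots,m$. Let $\Pi_0$ be as in Theorem 6. There are a mixing law $\Gamma$ and a constant $C$ such that, for all $k$, all $\lambda\in(0,1]$ and both $\Xi\in\{\Pi_0,\Gamma\}$,*
$$H_k^\lambda*P_\Xi=P_\nu\qquad\text{for some }\nu\text{ with }|\nu|\le C\lambda^{m+1}\Gamma.$$

*Proof.* Let $\rho_k$ be the image of the measure $t^{m+1}(1-u)^m\,H_k(dt)\,du/m!$ on $\mathbb R\times[0,1]$ under $(t,u)\mapsto tu$. It has finite absolute moments of all orders. For $f\in C_c^\infty(\mathbb R)$, Taylor's formula gives
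$$\int f\,dH_k^\lambda=\lambda^{m+1}\int f^{(m+1)}(\lambda t)\,\rho_k(dt).$$
Put $B_0=[-1,1]$ and $B_l=\{2^{l-1}<|t|\le2^l\}$ for $l\ge1$. The sequence $\beta_l=\sum_k|\rho_k|(B_l)$ is rapidly decreasing.

Let $\Theta_t$ translate measures on $\mathbb R^n$ by $(t,\dots,t)$, and let $\mathcal D=-\sum_j\partial_{x_j}$ act on them as distributions. Both operations preserve layered measures, because the direction $(1,\dots,1)$ is tangent to every layer. Translation sends $(d,v)$ to $(d+t,v)$. For layered $\omega$ we therefore have
$$H_k^\lambda*S_\#\omega=\lambda^{m+1}\sum_{l\ge0}S_\#\omega_l,\qquad\omega_l=\int_{B_l}\Theta_{\lambda t}\mathcal D^{m+1}\omega\;\rho_k(dt).\tag{A5}$$
Each $\omega_l$ is layered. It annihilates $\boldsymbol W(S)$, because $\partial_d^{m+1}\boldsymbol W=0$.

Say that $\omega$ has *level* $j\geq0$ and *size* $w$ if it is supported in $2^j[-4,4]^n$ and $\|\omega^{[j]}\|_{\kappa+m+1}\le w$. In that case, with $s=\max(j,l)$, the measure $\omega_l$ is supported in $2^s[-8,8]^n$, and
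$$\|\omega_l^{[s]}\|_\kappa\le c\,w\,\beta_l\,2^{-j(m+1)}\,2^{(s-j)(\kappa+n)}.\tag{A6}$$
Indeed, $(\mathcal D^{m+1}\omega)^{[j]}=2^{-j(m+1)}\mathcal D^{m+1}(\omega^{[j]})$. A further contraction by $2^{-(s-j)}$ multiplies the norm by at most $2^{(s-j)(\kappa+n)}$, and translations preserve the norm.

Suppose that $Q_\Xi$ is a sum of layered measures, one of each level $j$, with summable sizes $b_j$. Apply (A5), (A6) and Lemma A4 to every pair $(j,l)$. Separating the cases $l\le j$ and $l>j$ gives $H_k^\lambda*P_\Xi=P_\nu$, with
$$|\nu|\le c\lambda^{m+1}\sum_{s\ge0}\Big(2^{-s}b_s\sum_l\beta_l+2^{s(\kappa+n)}\beta_s\sum_jb_j\Big)\Lambda_{s+s_0}.\tag{A7}$$
All the series converge in total variation.

The measure $Q_{\Pi_0}$ has a Schwartz density. A smooth dyadic partition of unity decomposes it in the required way, with rapidly decreasing sizes $w_j^0$. Define
$$w_s=0\quad(0\le s<s_0),\qquad w_{s+s_0}=2^{-s}w_s+w_s^0+2^{s(\kappa+n)}\beta_s\quad(s\ge0).\tag{A8}$$
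For fixed $A$, the numbers $\bar w_s=2^{As}w_s$ satisfy $\bar w_{s+s_0}\le\bar w_s/2+O(1)$ for large $s$, so they are bounded. Thus $(w_s)$ is rapidly decreasing, and it is not identically zero. Put
$$\Gamma=\sum_sw_s\Lambda_s\Big/\sum_sw_s.$$
Its marginal error law has finite moments of all orders, so $\Gamma$ is a mixing law.

Since $Q_{\Lambda_j}^{[j]}=Q_{\Lambda_0}$, the measure $Q_\Gamma$ decomposes with sizes $cw_j$. For both $\Xi=\Pi_0$ and $\Xi=\Gamma$, the recursion (A8) bounds the bracket in (A7) by a constant multiple of $w_{s+s_0}$. This proves the lemma. ∎

*Proof of Theorem 6.* Let $G_{-k}$ be the convolution of all of $G_1,\dots,G_N$ except $G_k$. Its first $m$ moments do not depend on $k$. By the invertibility of the Vandermonde matrix, there is a signed measure $\eta$ on $\{0,\dots,m\}$ whose moment generating series is the reciprocal of that of $G_{-k}$ up to order $m$. The measures
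$$H_k=\eta*G_{-k}-\delta_0$$
then satisfy the conditions of Lemma A5.

Take $\Gamma$ and $C$ from that lemma, and let $\lambda\le1$ be such that $\varepsilon=C\lambda^{m+1}\le1$. Put $\Pi=(1-\varepsilon)\Pi_0+\varepsilon\Gamma$. By linearity,
$$H_k^\lambda*P_\Pi=P_{\nu_k},\qquad|\nu_k|\le\varepsilon\Gamma.$$
The total mass of $\nu_k$ equals that of $P_{\nu_k}$, which is zero. Hence $\Gamma_k=\Gamma+\nu_k/\varepsilon$ is a probability measure bounded by $2\Gamma$.

For $\Pi_k=(1-\varepsilon)\Pi_0+\varepsilon\Gamma_k=\Pi+\nu_k$ we obtain
$$G_k^\lambda*P_{\Pi_k}=G_k^\lambda*(\delta_0+H_k^\lambda)*P_\Pi=(\eta*G_1*\dots*G_N)^\lambda*P_\Pi.$$
The right side does not depend on $k$. Convolving with $G_0$ completes the proof. ∎

*Proof of Theorem 5.* Suppose that the first $m$ moments agree. Apply Theorem 6 with $G_0=\delta_0$ and one admissible $\lambda$, and divide all observations by $\lambda$. This gives the required mixing laws.

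To obtain positive smooth densities, add independent standard Gaussian variables to all the errors. By rotational invariance, the conditional law of the new sample mean and variance depends on the old observations only through their mean and variance. The equality of laws is therefore preserved.

Conversely, let $\boldsymbol\mu$ be the moments of $G$. On polynomials of degree at most $m$ in $d$, averaging over a shift drawn from $G$ acts as $1+\sum_{j=1}^m\mu_j\partial_d^j/j!$. By (5),
$$\int\widetilde W_l(d+t,v;\boldsymbol\mu)\,G(dt)=W_l(d,v).\tag{A9}$$
Thus $\mathbb E\,\widetilde W_l(Y_i,V_i;\boldsymbol\mu)=0$ for $l\le m$.

The function $\widetilde W_l$ involves only $\mu_1,\dots,\mu_l$. It is affine in $\mu_l$, with coefficient $-1$ if $l\le4$ and $-(n-3)$ if $l=5$. These $m$ equations are triangular, so the law of $(Y_i,V_i)$ determines $\boldsymbol\mu$. ∎

*Proof of Proposition 7.* Rescaling gives $\Delta(s)=\Delta(1)s^{m+1}$. For positivity, apply Theorem 5 to two distributions whose moments first differ at order $m+1$, and take $f(t)=t^{m+1}/(m+1)!$.

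For the upper bound let $s=1$, and let $Z_k$ be the law of $Y_i-\theta_i$ in model $k$. We have $G_1*Z_1=G_2*Z_2$. Since $G_1,G_2$ share their first $m$ moments, so do $Z_1,Z_2$.

Choose a signed measure $\eta$ on $\{0,\dots,m\}$ such that $\eta*Z_k$ has the same moments as $\delta_0$ up to order $m$. The total variation of $\eta$ is bounded by an absolute constant, because $m\le5$ and the relevant moments of $Z_k$ are at most one in absolute value. Taylor's formula then gives
$$\Big|\int f\,d(G_k*Z_k*\eta)-\int f\,dG_k\Big|\le c$$
with an absolute constant $c$. The first integral is the same for $k=1,2$, so $\Delta(1)\le2c$. ∎

### A.4 Empirical likelihood and efficiency

We use the following results of Qin and Lawless (1994), with consistency supplied by Newey and Smith (2004, Theorem 3.1). Let the observations be independent and identically distributed, and suppose that:

- $\mathbb E\,\boldsymbol g_i(\vartheta)$ has a unique zero $\vartheta_0$, which is interior to a compact parameter set;
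- $\boldsymbol g_i$ is twice continuously differentiable in $\vartheta$, and $\|\boldsymbol g_i\|^3$ and the first two derivatives have integrable envelopes;
- at $\vartheta_0$, the covariance matrix $\Sigma_g$ is non-singular and the expected Jacobian $D_g$ has full column rank.

Then the maximum EL estimator is asymptotically normal at rate $K^{1/2}$, with covariance $(D_g^{\mathrm T}\Sigma_g^{-1}D_g)^{-1}$. The likelihood ratio statistic for any set of coordinates, with the others profiled out, is asymptotically $\chi^2$ with one degree of freedom for each coordinate tested.

*Proof of Theorems 8(a) and 9(a).* The estimating functions are polynomials, so Assumption 2 supplies the envelopes. They are linearly independent and have mean zero at the true value, and the law of $(Y_i,V_i)$ has an absolutely continuous component. Their covariance matrix is therefore non-singular.

Uniqueness of the zero and the rank condition follow from triangularity in Theorem 8. In Theorem 9 they follow from the first component, $Y_i-\theta$. ∎

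For efficiency we use two standard facts (van der Vaart, 1998, Sections 25.3–25.5). First, differentiability in quadratic mean is preserved when the data are replaced by a statistic, and the score is replaced by its conditional expectation. Second, the efficient score is the projection of the ordinary score on the orthogonal complement of the nuisance scores, and the efficient influence function is the projection of any gradient on the closed span of all scores.

For bounded $a$ with $\int a\,d\Pi=0$, the path $\{1+ta(F)\}\Pi(dF)$ gives the score $\mathbb E\{a(F)\mid S\}$ for $P_\Pi$. Write $L_0^2$ for the square-integrable functions with mean zero.

**Lemma A6.** *Under Assumption 3, $P_\Pi$ is equivalent to Lebesgue measure on $\Omega$, and the orthogonal complement of these scores in $L_0^2(P_\Pi)$ is $\mathcal W$.*

*Proof.* For every bounded interval, $\Pi$ gives positive mass to densities that are bounded below on it. Since $\Pi$ is carried by laws with densities, the first assertion follows.

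A function $\psi\in L_0^2(P_\Pi)$ is orthogonal to all the scores if and only if $\mathbb E_F\,\psi(S)=0$ for $\Pi$-almost every $F$. This holds for $\psi\in\mathcal W$.

Conversely, suppose that it holds for $\psi$. Since $\mathbb E_F|\psi(S)|<\infty$ for almost every $F$, the lower bounds just noted show that $\psi\circ S$ is locally integrable. Every mean-zero density $f\in C_c^\infty$ is a uniform limit of densities with a common compact support under which $\psi(S)$ has mean zero. Hence $\psi(S)$ has mean zero under $f$, and Theorem 4 gives $\psi\in\mathcal W$. ∎

*Proof of Theorem 9(b).* Suppose for the moment that $F$ and the raw data are observed, and let $f$ be the density of $F$. The path
$$\{1+ta(F)\}\prod_jf(y_j-\theta_0-tb)$$
is differentiable in quadratic mean for every real $b$. This follows by dominated convergence over $F$, since the Fisher information is $\Pi$-integrable.

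The score for $\theta$ based on the interval is therefore $\dot\ell=\mathbb E\{-\sum_j(f'/f)(x_j)\mid S\}$. Integration by parts gives $\mathbb E(\dot\ell\,\boldsymbol W)=D$. By Lemma A6, the efficient score is the projection of $\dot\ell$ on $\mathcal W$, which is $D^{\mathrm T}\Sigma^{-1}\boldsymbol W$. Its variance is $I$. ∎

*Proof of Theorem 8(b).* Let $\psi\in L_0^2(G*P_\Pi)$ be orthogonal to the scores of all bounded perturbations of $\Pi$ and of $G$. Then
$$\mathbb E\{\psi(Y_i,V_i)\mid F_i\}=0,\qquad\mathbb E\{\psi(Y_i,V_i)\mid\theta_i\}=0.$$
By the first equation and Lemma A6, there are constants $b_l$ such that
$$\int\psi(d+t,v)\,G(dt)=\sum_{l=1}^5b_lW_l(d,v)$$
almost everywhere. Here $m=5$, so (A9) applies to all five functions. For almost every $v$, completeness of the Gaussian location family then gives $\psi(\cdot,v)=\sum_lb_l\widetilde W_l(\cdot,v;\boldsymbol\mu)$ almost everywhere.

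The conditional mean of $\widetilde W_l(Y_i,V_i;\boldsymbol\mu)$ given $\theta_i=t$ is a polynomial in $t$ of degree exactly $l$. The second equation therefore forces every $b_l$ to vanish.

Thus the scores span a dense subspace of $L_0^2(G*P_\Pi)$. The gradient $Y_i-\theta$ of the functional $\theta=\mathbb E\,Y_i$ is consequently the efficient influence function, and it is the influence function of the unweighted mean. ∎

## References

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

Bonhomme, S. (2012). Functional differencing. *Econometrica* **80**, 1337–1385.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, revised 2026.

Efron, B. (2016). Empirical Bayes deconvolution estimates. *Biometrika* **103**, 1–20.

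Fisher, N. I. (1982). Unbiased estimation for some non-parametric families of distributions. *Annals of Statistics* **10**, 603–615.

Hedges, L. V. (1983). A random effects model for effect sizes. *Psychological Bulletin* **93**, 388–395.

Higgins, J. P. T., Thompson, S. G. and Spiegelhalter, D. J. (2009). A re-evaluation of random-effects meta-analysis. *Journal of the Royal Statistical Society, Series A* **172**, 137–159.

Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. *Annals of Statistics* **5**, 278–291.

Jochmans, K. and Weidner, M. (2019). Inference on a distribution from noisy draws. arXiv:1803.04991.

Kerns, G. J. and Székely, G. J. (2006). De Finetti's theorem for abstract finite exchangeable sequences. *Journal of Theoretical Probability* **19**, 589–608.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics* **20**, 69–76.

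Laird, N. (1978). Nonparametric maximum likelihood estimation of a mixing distribution. *Journal of the American Statistical Association* **73**, 805–811.

Lee, K. J. and Thompson, S. G. (2008). Flexible parametric models for random-effects distributions. *Statistics in Medicine* **27**, 418–434.

Liang, W., Huang, H., Dai, H. and Wei, Y. (2024). Robust inference for the unification of confidence intervals in meta-analysis. arXiv:2404.13707.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **72**, 219–255.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16**, 1–32.

Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. *Annals of Statistics* **22**, 300–325.

Schennach, S. M. (2004). Estimation of nonlinear models with measurement error. *Econometrica* **72**, 33–75.

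Smith, K. T. (1970). Formulas to represent functions by their derivatives. *Mathematische Annalen* **188**, 53–77.

Sui, D. and Tipton, E. (2026). Meta-analysis without normality: estimating the true effect distribution with penalized Gaussian mixtures. arXiv:2604.27887.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
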